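# Cutting at the Largest Empirical Gap: Approximate Ranking with a log log K Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy scores of $K$ arms are often turned into a coarse ranking by splitting the sorted list at its largest gap. We ask how wrong this split can be when the gap may be an artifact of the noise. For Gaussian arms sampled $n$ times each, we show that with probability $1-\delta$ no true mean is on the wrong side of the gap's midpoint by more than $t/(nG)$. Here $G$ is the observed length of the gap and $t\approx\log\log K+\log(1/\delta)$. Simultaneous confidence intervals give $\log K$ in place of $\log\log K$. Our tail bound is asymptotically exact, and the worst case follows a Gumbel law. For evenly spaced means, where no true gap stands out, the largest empirical gap is still asymptotically the best place to cut. At the critical sample size, the number of pairs it misorders converges to the size of a random integer partition.

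## 1 Introduction

Suppose we sample $K$ distributions and wish to divide them into a group with high means and a group with low means. If the group sizes are not prescribed, the natural place to divide is the largest gap between adjacent empirical means. Katariya, Tripathy and Nowak [1] introduced the MaxGap bandit problem, in which one samples until this gap is known to be the largest gap between the true means. That can take arbitrarily long, since many true gaps may be nearly equal. An experimenter who stops earlier still sees a largest gap and would like to use it.

As an example, take many arms with evenly spaced means, and so few samples that the order of two neighbors is almost a coin toss. The largest empirical gap is then pure noise, and it is the most extreme of $K-1$ candidates. One might expect a cut there to be especially unreliable. However, the most likely way for noise to open a hole is to push every nearby arm toward the nearer edge, and this sorts the arms correctly. *This paper determines how far the largest empirical gap can be trusted as a ranking, whether or not a true gap lies behind it.*

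### 1.1 Notation and Problem Statement

There are $K\ge3$ arms, and arm $a$ yields independent $\mathcal N(\mu_a,1)$ samples. Its empirical mean $X_a$ is based on $n_a$ samples, with $n_a$ fixed in advance. We write $n$ when all the counts are equal. Logarithms are natural, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

A *gap* is an open interval between two consecutive empirical means. Ties between values or between gap lengths have probability zero and are ignored. The largest gap is $\hat I=(L,R)$, with length $G$ and midpoint $M$. It splits the arms into an upper cluster $\hat C_1$ and a lower cluster $\hat C_2$. The *inversion* of this split is
$$W=\max_{a\in\hat C_2}\mu_a-\min_{a\in \hat C_1}\mu_a ,$$
and the split is *exact* if $W\le0$.

For an interval $I=(x,y)$ not containing $X_a$, define the *score*
$$S_a(I)=\pm\, n_a\,(y-x)\Big(\frac{x+y}{2}-\mu_a\Big),$$
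with the plus sign if $X_a\ge y$ and the minus sign if $X_a\le x$. The score is positive when $X_a$ and $\mu_a$ lie on opposite sides of the midpoint. Let $S=\max_a S_a(\hat I)$. The event $S<t$ says that
$$\mu_a>M-\frac{t}{n_aG}\ \ \text{for all }a\in\hat C_1,\qquad \mu_a<M+\frac{t}{n_aG}\ \ \text{for all }a\in\hat C_2. \tag{1}$$
With equal counts it implies $W<2t/(nG)$. Our problem is to find the smallest $t$ for which (1) holds with probability $1-\delta$ on every instance.

### 1.2 Comparison to a Naive Bound: Simultaneous Confidence Intervals

The standard approach, also taken in [1], is to cover all the means at once. If $\sqrt{n_a}\,|X_a-\mu_a|\le z$ for every $a$, then every score at every gap is at most $z^2/2$. A union bound therefore gives $t=\log(2K/\delta)$.

This order cannot be improved if all gaps must be covered. Take $K/2$ widely separated pairs of tied arms. With high probability, some pair has one standardized error near $0$ and the other near $\sqrt{2\log K}$. The gap inside that pair produces a score of $(1-o(1))\log K$. Any improvement must therefore use the fact that $\hat I$ is the largest gap.

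### 1.3 Summary of Main Results and Paper Organization

First, we prove that (1) holds with $t=\log(1+(\log K+19)/\delta)$, and we extend the bound to the $k$ largest gaps (Section 4). For a gap that is a constant number of standard errors wide, this lowers the certified inversion from order $\sqrt{\log K}$ standard errors to order $\log\log K$. The bound justifies a simple stopping rule (Section 3).

Second, we show that the optimal threshold is $\log\log K-\log\log\frac1{1-\delta}+o(1)$, and that one round of adaptive resampling can restore the $\log K$ price (Section 5).

Third, for evenly spaced means we find the limit law of the number of misordered pairs, and we prove that asymptotically no other rule gives an exact split more often (Section 6).

## 2 Related Work

The algorithms of [1], and the single-linkage bandit algorithms of Chandran, Reddy and Bhashyam [2], identify the clustering of the true means. Our guarantee has a different target. It certifies the ranking given by the empirical split, and makes no claim that this split is at the largest true gap.

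The closest line of work is rank verification. Gap tests for grouping means go back to Tukey [3]. Gutmann and Maymin [4] showed that the empirical winner can be verified with no multiplicity correction, and Hung and Fithian [5] extended this to exponential families. Goldwasser, Fithian and Hooker [6] and Sood [7] verify the top $m$ Gaussian arms for a prespecified $m$. Making those tests valid for a data-chosen $m$ by a union bound costs $\log K$.

Locally simultaneous inference [8] corrects only for plausible selections, which still costs order $\log K$ when polynomially many gaps could be the largest. Selective tests after hierarchical clustering [9] compare cluster averages rather than individual arms. We know of no earlier $\log\log K$ bound for the largest gap.

Several of our tools are familiar. The recursion behind Theorem 1 is in the spirit of the Stein–Chen method [10], and its logarithm arises much as in Boppana's bound on average sensitivity [11]. The exchange argument for selection rules is that of Bahadur and Goodman [12]. Cuts in Gibbs-distributed permutations are studied in [13], and the partition law in Theorem 4 also arises for Mallows permutations [14].

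## 3 A Stopping Rule: GapCheck

GapCheck samples uniformly and stops when the largest gap certifies an inversion below a given tolerance $\varepsilon$. It uses no confidence intervals for individual arms.

> **Algorithm 1: GapCheck$(\varepsilon,\delta)$.** For rounds $i=1,2,\dots$:
> 1. Bring the sample count of every arm to $n(i)=\lceil 2^i/(\varepsilon^2\log K)\rceil$.
> 2. Compute $G$ and $t(i)=\log\big(1+i(i+1)(\log K+19)/\delta\big)$.
> 3. If $n(i)\,G\,\varepsilon\ge 2t(i)$, stop and return $(\hat C_1,\hat C_2)$.

## 4 Analysis

We state the guarantees and then explain where the double logarithm comes from. The proofs are in Appendix A. Throughout, $\rho=1/(e^t-1)$.

**Theorem 1.** *For all means, all fixed sample counts and all $t\ge2$,*
$$\mathbb P(S\ge t)\le 1-K^{-\rho}+19\rho\le\rho\,(\log K+19).$$

For $\delta=0.05$ and $K=10^6$ this gives $t=6.5$, while exact Bonferroni intervals give $z^2/2=14.9$. The two thresholds are about equal at $K=100$.

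If $G\ge\sqrt{2t/n}$, then (1) says that no arm has jumped the gap: all upper arms have means above $L$, and all lower arms have means below $R$. A width of about $\sqrt{2\log\log K}$ standard errors thus suffices, although individual errors reach $\sqrt{2\log K}$.

The next result covers a split into $k+1$ clusters.

**Theorem 2.** *Let $1\le k<K$ and $t\ge2$. The expected number of pairs $(a,I)$, where $I$ is one of the $k$ largest gaps and $S_a(I)\ge t$, is at most*
$$\rho\,(k+2)\big(\log(K/k)+3\big).$$

The correction therefore grows from $\log\log K$ for one cut to $\log K$ for all cuts.

**Corollary 1.** *On every instance, GapCheck stops almost surely and returns a split with $W<\varepsilon$ with probability at least $1-\delta$.*

For intuition, call the expected number of empirical means in an interval its *mass*. An interval of mass $v$ is empty with probability at most $e^{-v}$, so no gap has mass much above $\log K$. An arm that would score $t$ by landing beyond an interval is about $e^t$ times more likely to land inside it. We should therefore expect at most about $e^{-t}\log K$ such arms.

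This reasoning ignores that a misplaced arm can itself determine which gap is largest, by forming an endpoint of $\hat I$ or by breaking up a longer gap. We show that these two effects contribute $O(e^{-t})$, independently of $K$.

## 5 Minimax Lower Bound

The first bound of Theorem 1 is asymptotically attained.

**Theorem 3.** *Let all arms have $n$ samples.*

*(a) For every $x\in\mathbb R$,*
$$\lim_{K\to\infty}\ \sup_\mu\ \mathbb P_\mu(S\ge\log\log K+x)=1-\exp(-e^{-x}).$$

*(b) For every $g>0$ and $\delta\in(0,1)$, there are a constant $C$ and a sequence of instances such that $\sqrt n\,G\to g$ in probability and, for large $K$,*
$$\mathbb P(nGW\ge2\log\log K-C)\ge1-\delta .$$

Part (b) concerns the true inversion, so it limits every method of certifying this split.

*Proof outline.* We place $K^{1-o(1)}$ large groups of tied arms at equal distances. The group size is chosen so that a window of length $g$ between two groups has mass about $\log K$. The largest gap is then close to one of these windows. A lower-bound version of the recursion behind Theorem 1 shows that arms cross it with the claimed probability. Appendix B gives the details.

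The assumption of fixed sample counts is also needed.

**Proposition 1.** *For every $\eta\in(0,1/2]$, there are instances and a two-round adaptive sampling scheme for which $S\ge(1-\eta-o(1))\log K$ with probability tending to one.*

The scheme resamples the arms that fall in a candidate gap and keeps their old samples. By contrast, Theorem 1 does apply, by conditioning, to any fresh batch whose arms and counts were chosen from earlier data.

## 6 Evenly Spaced Means

We return to the example of Section 1, with $\mu_a=a\Delta$. Let $Q$ be the number of pairs $a\in\hat C_1$, $b\in\hat C_2$ with $\mu_a<\mu_b$. Let $p(j)$ be the number of partitions of the integer $j$.

**Theorem 4.** *Let $K\to\infty$ with $n\Delta^2\sqrt{\log K}\to\kappa\in(0,\infty)$, and put $q=\exp(-(24\kappa^2)^{1/3})$.*

*(a) For every $j\ge0$,*
$$\mathbb P(Q=j)\to p(j)\,q^j\prod_{i\ge1}(1-q^i).$$

*(b) Suppose the arms are presented in a uniformly random order. Any rule that uses these samples to choose nonempty upper and lower clusters is exact with probability at most $\prod_{i\ge1}(1-q^i)+o(1)$.*

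In this regime $n\Delta^2\to0$, so any given adjacent pair is ordered correctly with probability tending to $1/2$. Yet for $\kappa=1$, the largest gap gives an exact split with limiting probability about $0.94$.

GapCheck certifies such a split with only slightly more samples, without being told that the means are evenly spaced.

**Corollary 2.** *Fix $\delta$, and let $\mu_a=a\Delta$ with $\Delta^2\log K\le1$. Then GapCheck$(\Delta,\delta)$ returns an exact split with probability at least $1-\delta$. With probability tending to one as $K\to\infty$, it samples each arm at most*
$$\frac{2(\log\log K)^{3/2}}{\Delta^2\sqrt{\log K}}$$
*times.*

At this sample size the largest gap has length $\Delta(\log K)^{1/2+o(1)}$, by Lemma 6. Simultaneous confidence intervals have radius $\Delta(\log K)^{3/4+o(1)}$, so they detect no gap at all.

## 7 Conclusion

Choosing a cut at the largest empirical gap costs a multiplicity correction of $\log\log K+O(1)$, and this cost is unavoidable. The guarantee holds even when the gap is produced by noise. The main theorems assume Gaussian noise of known variance. Theorems 3 and 4 are asymptotic, and we expect their convergence to be slow. Theorem 4(b) compares rules on uniformly sampled data and does not restrict adaptive algorithms. It remains open which adaptive designs preserve the $\log\log K$ correction while reusing their samples.

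## A Details for Section 4: Analysis

Let $f_a$ be the density of $X_a$, and let $p_a(I)=\int_I f_a$. For a gap $I$, let $\Lambda(I)$ be the sum of $p_a(I)$ over the arms that are not endpoints of $I$. Let $X_{-a}$ be the sample with arm $a$ deleted, and let $I_a$ be its largest gap.

For $x<y$ put
$$h_a(x,y)=\log\frac{f_a(x)}{f_a(y)}=n_a(y-x)\Big(\frac{x+y}2-\mu_a\Big).$$
If $h_a(x,y)\ge t>0$, the product form shows that
$$f_a(y')\le e^{-\gamma t}f_a(x')\quad\text{whenever } x'\ge x,\quad y'-x'=\gamma(y-x),\quad \gamma\ge1. \tag{2}$$
Lemma 1 below and its mirror image show that, for $t\ge 2$ and any interval $I$ determined by $X_{-a}$,
$$\mathbb P\big(X_a\notin I,\,S_a(I)\ge t\mid X_{-a}\big)\le\rho\,p_a(I)\;\mathbb P\big(X_a\notin I,\,S_a(I)<0\mid X_{-a}\big). \tag{3}$$
We prove the main results first and the four supporting lemmas afterwards.

### A.1 Proof of Theorem 1

Let $N$ count the arms with $S_a(\hat I)\ge t$, and let $\pi_j=\mathbb P(N=j)$. Let $N_a$ count the arms $b\ne a$ with $S_b(I_a)\ge t$; it is determined by $X_{-a}$. We start from
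$$(j+1)\pi_{j+1}=\sum_a\mathbb P\big(S_a(\hat I)\ge t,\ N=j+1\big).$$
By Lemma 3 with $k=1$ and Lemma 4, the outcomes with $I_a\ne\hat I$ contribute at most $17e^{-t}\le17\rho$, summed over all $a$ and $j$.

On the remaining outcomes, $I_a=\hat I$ and $N_a=j$. By (3), they contribute at most
$$\rho\sum_a\mathbb E\big[p_a(I_a);\ N_a=j,\ X_a\notin I_a,\ S_a(I_a)<0\big].$$
We split the event in this expectation into two cases.

- Suppose $I_a=\hat I$. Then $N=j$, and $a$ is not an endpoint of $\hat I$. These terms total at most $\rho\,\mathbb E[\Lambda(\hat I);N=j]$.
- Suppose $I_a\ne\hat I$. Then inserting $X_a$ created a gap longer than $I_a$. Splitting a gap cannot do this, so $X_a$ is the smallest or largest value and is an endpoint of $\hat I$. Since $K\ge3$, at most one arm has this property. These terms total at most $\rho$ over all $a$ and $j$.

Lemma 2 gives $\mathbb E(\Lambda(\hat I)-\log K)_+\le1$. With $\theta=\rho\log K$, we conclude that
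$$(j+1)\pi_{j+1}\le\theta\pi_j+e_j,\qquad e_j\ge0,\qquad\sum_je_j\le19\rho .$$
Thus $F(u)=\sum_j\pi_ju^j$ satisfies $F'\le\theta F+19\rho$ on $[0,1]$, and so $(e^{-\theta u}F(u))'\le19\rho$. Integrating over $[0,1]$ gives $e^{-\theta}-\pi_0\le19\rho$, which is the first inequality. The second follows from $1-e^{-\theta}\le\theta$. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* By Lemma 3, pairs in which $a$ is an endpoint of $I$ contribute at most $2(k+2)\rho$.

For the other pairs, note that deleting or inserting one point outside the closure of $I$ raises the number of gaps longer than $I$ by at most one. So $I$ is among the $k+1$ largest gaps of $X_{-a}$. Apply (3) to each of those gaps. When $X_a$ falls outside one of them, it is among the $k+2$ largest gaps of the full sample. Hence, by Lemma 2, for any $v\ge0$ these pairs contribute at most
$$\rho\,\mathbb E\sum_{I\text{ among the }k+2\text{ largest}}\Lambda(I)\le\rho\big((k+2)v+Ke^{-v}\big).$$
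Take $v=\log(K/k)$ and add the two contributions. ∎

*Proof of Corollary 1.* By Theorem 1, statement (1) fails at round $i$ with probability at most $\delta/(i(i+1))$. These probabilities sum to $\delta$. If (1) holds in the stopping round, then $W<2t(i)/(n(i)G)\le\varepsilon$.

For termination, note that $G\ge|X_1-X_2|/K$ and that the density of $X_1-X_2$ is at most $\sqrt{n(i)}$. The stopping test therefore fails at round $i$ with probability $O(t(i)/\sqrt{n(i)})$, which tends to zero. ∎

### A.3 Supporting Lemmas

**Lemma 1.** *If $x<y$ and $h_a(x,y)\ge t\ge2$, then $\mathbb P(X_a\ge y)\le\rho\,p_a((x,y))\,\mathbb P(X_a\le x)$.*

*Proof.* Standardize so that $X_a\sim\mathcal N(0,1)$. We first show that
$$\Phi(x)\bar\Phi(x)\ge\frac{\phi(x)}{\sqrt{x^2+4}}.$$
By symmetry we may take $x\ge0$. Birnbaum's inequality [15] states that $\bar\Phi(x)\ge2\phi(x)/(x+\sqrt{x^2+4})$. Comparing the Gaussian measure of a square with that of its inscribed disc gives
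$$(2\Phi(x)-1)^2\ge1-e^{-x^2/2}\ge \frac{x^2}{x^2+4}.$$
Hence $\Phi(x)\ge(x+\sqrt{x^2+4})/(2\sqrt{x^2+4})$. Multiplying the two bounds proves the claim.

The hypothesis gives $y\ge\sqrt{x^2+4}$ and $\phi(y)\le e^{-t}\phi(x)$. Therefore
$$\bar\Phi(y)\le\phi(y)/y\le e^{-t}\,\Phi(x)\bar\Phi(x).$$
In particular, $\bar\Phi(x)\le(\bar\Phi(x)-\bar\Phi(y))/(1-e^{-t})$. Substituting this into the last display proves the lemma. ∎

**Lemma 2.** *For $v\ge0$, the expected number of gaps with $\Lambda(I)>v$ is at most $Ke^{-v}$. Consequently $\mathbb E\sum_I(\Lambda(I)-v)_+\le Ke^{-v}$.*

*Proof.* Fix an arm $i$ and condition on $X_i=x$. If the gap just above $x$ can have $\Lambda>v$, there is a $y\ge x$ with $\sum_{b\ne i}p_b((x,y))=v$. The event $\Lambda>v$ then requires $(x,y)$ to be empty, which has probability $\prod_{b\ne i}(1-p_b((x,y)))\le e^{-v}$. Summing over $i$ gives the first claim, and integrating gives the second. ∎

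**Lemma 3.** *For $t>0$, the expected number of pairs $(a,I)$, where $I$ is one of the $k$ largest gaps, $a$ is an endpoint of $I$, and $S_a(I)\ge t$, is at most $2(k+2)e^{-t}$.*

*Proof.* By symmetry, it suffices to bound the count for upper endpoints by $(k+2)e^{-t}$. Fix $a$ and condition on $X_{-a}$. For each point $x$ of $X_{-a}$, define:

- $z\le\infty$, the next point of $X_{-a}$ above $x$;
- $\ell$, the $k$-th largest length among the gaps of $X_{-a}$ other than $(x,z)$, or $0$ if there are fewer than $k$;
- $w$, the least $y\ge x+\ell$ with $h_a(x,y)\ge t$.

If $(a,(x,X_a))$ is a counted pair, then $w\le X_a<z$. By (2),
$$\mathbb P(w\le X_a<z\mid X_{-a})\le e^{-t}\,\mathbb P\big(x<X_a<z-(w-x)\mid X_{-a}\big).$$
On the event on the right, either $X_a$ is the largest value, or $(X_a,z)$ is a gap longer than $\ell$. In the second case, only $(x,X_a)$ and at most $k-1$ other gaps can be longer than $(X_a,z)$. So $a$ is either the top arm or the lower endpoint of one of the $k+1$ largest gaps. At most $k+2$ arms have this property. The events on the right are disjoint for different $x$, so summing over $x$ and $a$ finishes the proof. ∎

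**Lemma 4.** *For $t\ge2$, the expected number of arms $a$ that are not endpoints of $\hat I$, and that satisfy $S_a(\hat I)\ge t$ and $I_a\ne\hat I$, is at most $11e^{-t}$.*

*Proof.* Consider such an arm lying above $\hat I$. Every gap of $X_{-a}$ that does not contain $X_a$ is a gap of the full sample. Hence $I_a$ contains $X_a$, its length is at most $2G$, and $\hat I$ is the second largest gap of $X_{-a}$.

Now let $(u,w)$ and $(x,y)$ denote the largest and second largest gaps of $X_{-a}$, and put $g=y-x$. For $j\ge0$, let $B_{a,j}$ be the event, determined by $X_{-a}$, that
$$y\le u<y+(j+1)g/2,\qquad w-u\le2g,\qquad h_a(x,y)\ge t.$$
For an arm as above there is a $j$ such that $B_{a,j}$ holds and $X_a\in[y+jg/2,\,y+(j+1)g/2)$. By (2), this has probability at most
$$e^{-t(1+j/2)}\,\mathbb P\big(B_{a,j},\ x<X_a<x+g/2\big).$$
On the latter event, the largest gap of the full sample is $(L,R)=(u,w)$, and $g<G\le2g$. Moreover, $(X_a,y)$ is a gap longer than $G/4$ whose upper end lies in $(L-(j+1)G/2,\,L]$. A sample has at most $2(j+1)$ such gaps. Summing over $a$ and $j$ gives
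$$\sum_{j\ge0}2(j+1)e^{-t(1+j/2)}\le\frac{2e^{-t}}{(1-e^{-1})^2}<5.5\,e^{-t}.$$
The same bound holds for arms below $\hat I$. ∎

## B Details for Section 5: Minimax Lower Bound

From here on, "with high probability" means with probability tending to one as $K\to\infty$.

### B.1 Proof of Theorem 3

By scaling, take $n=1$. Fix $g,\theta>0$ and set
$$t=\log\frac{\log K}{\theta},\qquad d=\frac tg,\qquad B=\Big\lceil\frac{\log K}{2\bar\Phi(d-g/2)}\Big\rceil .$$
Then $\log B\sim d^2/2$. So $B=K^{o(1)}$, while $B$ exceeds every fixed power of $\log K$.

Place $B$ arms at each of the *sites* $2d,4d,\dots,2d\lfloor K/B\rfloor$, and put the remaining arms at the first site. Call the midpoints between consecutive sites *centers*. We have $\bar\Phi(d+v)\sim\bar\Phi(d)e^{-dv-v^2/2}$ uniformly for bounded $v$. Hence, uniformly for bounded $\alpha$,
$$B\,\bar\Phi\Big(d-\frac g2-\frac\alpha d\Big)\sim\frac{e^\alpha}2\log K,\qquad B\,\bar\Phi\Big(d+\frac g2+o(1/d)\Big)\to\frac\theta2. \tag{4}$$
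Write $\nu(I)=\sum_ap_a(I)$.

**The largest gap is long.** Fix $\eta>0$. Around each center except the first, take the window of half-length $g/2-\eta/d$. By (4), the two adjacent sites contribute $(e^{-\eta}+o(1))\log K$ to its mass $\nu$. All other sites together contribute $o(1)$. The probabilities $p_a$ tend to zero uniformly, so the window is empty with probability $K^{-e^{-\eta}+o(1)}$.

There are $K^{1-o(1)}$ windows, so by Lemma 5 below one of them is empty with high probability. With high probability there are also points below the first site and above the last, so this window lies in a gap. Since $\eta$ is arbitrary, $G\ge g-o(1/d)$ with high probability.

**The largest gap is centered.** Lemma 2 gives $\nu(\hat I)\le\Lambda(\hat I)+2\le(1+o(1))\log K$ with high probability. An interval of length $g/4$ lying within $2d/3$ of a site has mass at least $B(g/4)\phi(2d/3)\gg\log K$. Hence $\hat I$ contains no site, and $M$ is not within $d/2$ of a site.

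If $M$ is more than $d/2$ outside the range of the sites and $G\ge g/2$, then one endpoint of $\hat I$ has score at least $gd/4$. By Lemma 3 this has vanishing probability. So with high probability $\hat I$ lies between two consecutive sites $c-d$ and $c+d$.

Write $L=c-g/2-\alpha/d$ and $R=c+g/2+\alpha'/d$, so that $\alpha+\alpha'\ge-o(1)$. The site $c-d$ contributes at least
$$B\big(\bar\Phi(u)-\bar\Phi(u+g/2)\big),\qquad u=d-g/2-\alpha/d\ge0,$$
to $\nu(\hat I)$. This expression increases with $\alpha$, and it is asymptotic to $\frac12e^\alpha\log K$ for bounded $\alpha$. Since $e/2>1$, we get $\alpha\le1$, and likewise $\alpha'\le1$.

Both numbers are therefore bounded, and (4) gives $e^\alpha+e^{\alpha'}\le2+o(1)$. It follows that
$$(e^\alpha-1-\alpha)+(e^{\alpha'}-1-\alpha')\le o(1),$$
so $\alpha,\alpha'=o(1)$. Thus there is a sequence $\eta_K\to0$ for which $\hat I$ is *typical* with high probability, meaning that its ends are within $\eta_K/d$ of $c-g/2$ and $c+g/2$ for some center $c$.

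**Arms cross it.** The *neighbors* of a typical interval are the arms at the sites $c\pm d$. A neighbor *crosses* if its value and its mean lie on opposite sides of the interval. Its score is then $t+o(1)$. Let $\pi_j$ be the probability that $\hat I$ is typical and exactly $j$ neighbors cross.

Fix $j$. Let $A_a$ be the event, determined by $X_{-a}$, that $I_a$ is typical, $a$ is one of its neighbors, and exactly $j$ other neighbors cross it. Given $X_{-a}$ in this event, (4) shows that $a$ crosses $I_a$ and lands within $g/2$ of it with probability $(1+o(1))\theta/(2B)$. In that case $\hat I=I_a$, and $j+1$ neighbors cross. Hence
$$(j+1)\pi_{j+1}\ge(1-o(1))\frac{\theta}{2B}\sum_a\mathbb P(A_a).$$

Conversely, suppose that $\hat I$ is typical and exactly $j$ neighbors cross. Then $A_a$ holds for every non-crossing neighbor with $I_a=\hat I$. An arm with $I_a\ne\hat I$ is an endpoint of a gap of length at least $G/2$. With high probability all errors are at most $2\sqrt{\log K}$, and then the values of the neighbors lie in an interval of length $O(\sqrt{\log K})$. That interval contains only $O(\sqrt{\log K})=o(B)$ such endpoints. Therefore $\sum_a\mathbb P(A_a)\ge2B(\pi_j-o(1))$, and
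$$(j+1)\pi_{j+1}\ge\theta\pi_j-o(1).$$
Iterating gives $1\ge\pi_0\sum_{j\le J}\theta^j/j!-o(1)$ for every fixed $J$. So $\limsup\pi_0\le e^{-\theta}$.

**Conclusion.** For (a), take any $\theta<e^{-x}$. For large $K$ a crossing neighbor scores more than $\log\log K+x$, so the lower limit of the supremum is at least $1-e^{-\theta}$. Let $\theta\uparrow e^{-x}$. Theorem 1 gives the matching upper limit.

For (b), repeat the crossing argument counting only the neighbors at $c-d$, and then only those at $c+d$. Each count is zero with probability at most $e^{-\theta/2}+o(1)$. When both are positive, $W\ge2d$, and so $GW\ge2t-o(1)$. Choose $\theta$ with $2e^{-\theta/2}<\delta$. ∎

**Lemma 5.** *Given disjoint intervals, let $\omega$ be the expected number that contain no $X_a$. The probability that none is empty is at most $1/\omega$.*

*Proof.* Since $1-p-p'\le(1-p)(1-p')$, the events that two disjoint intervals are empty have nonpositive covariance. The number of empty intervals thus has variance at most $\omega$, and Chebyshev's inequality applies. ∎

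### B.2 Proof of Proposition 1

Let $b=\sqrt{(1-\eta)(\log K)/2}$. Give $\lfloor K/2\rfloor$ arms mean $-b$ and the rest mean $b$. Sample every arm once. Then take $K$ further samples from each arm whose first sample lies in $(-b,b)$. The following statements hold with high probability.

Every resampled arm ends within $1$ of its mean, and both groups contain resampled arms. So there is a gap whose ends are within $1$ of $-b$ and $b$. All values lie in $[-3.9b,3.9b]$, because $\sqrt{2\log K}\le2\sqrt2\,b$. Both $(2b,2b+1)$ and its mirror image contain values. Every other gap thus has length at most $1.9b<2b-2$, and the central gap is the largest.

Finally, $K\bar\Phi(2b)=K^{\eta+o(1)}$, so some arm with mean $-b$ has its only sample above $b$. Its score is at least $(2b-2)(b-1)=(1-\eta-o(1))\log K$. ∎

## C Details for Section 6: Evenly Spaced Means

Rescale so that $X_a\sim\mathcal N(as,1)$, where $s=\Delta\sqrt n$. Let $Y_1<\dots<Y_K$ be the sorted values.

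### C.1 Proof of Theorem 4

Put $\beta=(24\kappa^2)^{1/3}$ and $Z(q)=\sum_jp(j)q^j=\prod_i(1-q^i)^{-1}$. By Lemma 6 below, $sG\to\beta$ in probability.

We condition on $Y$, which determines all the gaps. Given $Y$, an assignment of the values to the arms has probability proportional to $\exp(s\sum_aaX_a)$.

**Encoding a cut by a partition.** Consider the cut between $Y_m$ and $Y_{m+1}$. List the upper arms as $a_1<\dots<a_{K-m}$ and the lower arms as $b_1>\dots>b_m$. Put
$$\lambda_j=m+j-a_j,\qquad\lambda'_j=b_j-(m+1-j).$$
These numbers count the misordered pairs across the cut that involve $a_j$ and $b_j$, respectively. Both sequences are nonincreasing, and both sum to the total number $|\lambda|$ of such pairs. Upper sets correspond bijectively to partitions $\lambda$ with at most $K-m$ parts, each at most $m$. The empty partition corresponds to the exact split. Let $P_m(\lambda)$ be the conditional probability of $\lambda$ given $Y$.

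Starting from an assignment for which the cut is exact, give the value of arm $m+j$ to $a_j$ and the value of arm $m+1-j$ to $b_j$, for all $j$. This is a bijection onto the assignments with partition $\lambda$. Comparing weights gives
$$\frac{P_m(\lambda)}{P_m(\emptyset)}=\mathbb E\Big[\exp\Big(-s\sum_j\lambda_jX_{m+j}+s\sum_j\lambda_j'X_{m+1-j}\Big)\ \Big|\ Y,\ \text{cut }m\text{ exact}\Big]\le e^{-|\lambda|s(Y_{m+1}-Y_m)}. \tag{5}$$

**A matching lower bound.** Fix $J\ge1$ and $\eta\in(0,1)$. Choose $r>J$ with $2J\sum_{i\ge r-J}e^{-i\eta}\le\eta$. Let $w_m=Y_{m+r}-Y_{m+1-r}$, with indices of $Y$ truncated to $[1,K]$.

Condition on $Y$ and on cut $m$ being exact, and let $j\le\min(J,K-m)$. Suppose that $X_{m+j}>Y_{m+r}+\eta/s$. Then $m+r<K$, and one of the values $Y_{m+1},\dots,Y_{m+r}$ belongs to an arm $b\ge m+r$. So $X_{m+j}-X_b>\eta/s$.

For fixed $b$, exchanging these two values is injective, keeps the cut exact, and multiplies the weight by at least $e^{(b-m-j)\eta}$. The supposed event therefore has conditional probability at most $\sum_{i\ge r-J}e^{-i\eta}$. The same argument applies to the lower arms. The identity in (5) now gives
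$$\frac{P_m(\lambda)}{P_m(\emptyset)}\ge(1-\eta)\,e^{-|\lambda|(sw_m+2\eta)}\qquad\text{for every admissible }\lambda\text{ with }|\lambda|\le J. \tag{6}$$

**All cuts.** By Lemma 6, with high probability $sw_m\le\beta+\eta$ for all $m$, and $sw_m\le\eta$ for $m\notin[J,K-J]$. For $m\in[J,K-J]$, every partition of size at most $J$ is admissible. For the other $m$, at least one partition of each such size is admissible. Summing (6) over $\lambda$ yields
$$\min_m\frac1{P_m(\emptyset)}\ge(1-\eta)\min\Big\{\sum_{j\le J}p(j)e^{-j(\beta+3\eta)},\ \sum_{j\le J}e^{-3j\eta}\Big\}.$$
Letting $\eta\to0$ and then $J\to\infty$, we obtain
$$\max_mP_m(\emptyset)\le1/Z(q)+o_{\mathbb P}(1). \tag{7}$$

**Part (a).** Let $\hat m$ be the position of the largest gap. Summing (5) gives $P_{\hat m}(\emptyset)\ge1/Z(e^{-sG})$. With (7), this shows that $P_{\hat m}(\emptyset)\to1/Z(q)$ in probability.

By Lemma 6, $\hat m\in[J,K-J]$ with high probability for each fixed $J$. So (5) and (6) give $P_{\hat m}(\lambda)\to q^{|\lambda|}/Z(q)$ in probability for every $\lambda$. Sum over the partitions of $j$ and take expectations.

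**Part (b).** When the arms are randomly ordered, the labels attached to the sorted values are independent of $Y$ and of the assignment. A rule therefore amounts to choosing a set $U$ of ranks from $Y$ and independent randomness. Write $|U|=K-m$. The rule is exact when arms $m+1,\dots,K$ hold the ranks in $U$.

Pair the ranks in $U$ that are at most $m$ with the ranks above $m$ that are not in $U$, and exchange the values within each pair. This maps the assignments on which the rule is exact injectively to assignments on which cut $m$ is exact. Each exchange gives the larger value to the arm with the larger mean, so the weight does not decrease. The conditional success probability is thus at most $P_m(\emptyset)$, and (7) completes the proof. ∎

### C.2 Proof of Corollary 2

On this instance, $W<\Delta$ implies that the split is exact. The first claim therefore follows from Corollary 1.

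Let $i$ be the first round with $s^2:=n(i)\Delta^2\ge(\log\log K)^{3/2}/\sqrt{\log K}$. Since $n(1)\Delta^2\le3/\log K$, we have $i>1$ for large $K$. Then $n(i)\le2n(i-1)$ is within the stated bound. Also $i=O(\log\log K)$, so $t(i)\sim\log\log K$. In the original units, Lemma 6 gives
$$n(i)\,G\,\Delta=(1+o_{\mathbb P}(1))(24s^4\log K)^{1/3}\ge(24^{1/3}-o_{\mathbb P}(1))\log\log K .$$
Since $24^{1/3}>2$, the algorithm stops by round $i$ with high probability. ∎

### C.3 The Length of the Largest Gap

**Lemma 6.** *Let $K\to\infty$ and $s\to0$ with $s\ge(\log K)^{-1/3}$, and put $\ell=(24s\log K)^{1/3}$. For each fixed $r\ge1$, in probability,*
$$\max_m\frac{Y_{m+r}-Y_m}{\ell}\to1,\qquad\frac{Y_r-Y_1}\ell\to0,\qquad\frac{Y_K-Y_{K+1-r}}\ell\to0 .$$

*Proof.* The hypotheses give $\ell\to\infty$, $s^{-1/2}=o(\ell)$ and $\ell^2/s=o(\log K)$. We have
$$\mathbb P\big(Y_1<s-s^{-1/2}\big)\le\sum_{j\ge0}e^{-(s^{-1/2}+js)^2/2}\le e^{-1/(2s)}\sum_{j\ge0}e^{-j\sqrt s}\to0 .$$
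Also $Y_r\le\max_{a\le r}X_a=O_{\mathbb P}(1)$. With symmetry, this proves the last two claims. It also shows that the sample extends only $o_{\mathbb P}(\ell)$ beyond $[s,Ks]$.

Fix $b>0$, and let $H\subset[s,Ks]$ be an interval of length $b\ell$. Let $u_a$ be the distance from $as$ to the nearer end of $H$. Arms with means in $H$ satisfy
$$\phi(u_a+1)\le\mathbb P(X_a\notin H)\le e^{-u_a^2/2}.$$
Summing over these arms,
$$\sum_a\frac{u_a^2}2=\frac{(b\ell)^3}{24s}+O(\ell^2)=(b^3+o(1))\log K,\qquad\sum_a(u_a+1)=O(\ell^2/s)=o(\log K).$$
The remaining arms all avoid $H$ with probability at least $\prod_a\Phi(u_a)=e^{-O(1/s)}$. Hence $H$ is empty with probability $K^{-b^3+o(1)}$, uniformly in its position.

For $b<1$, take $K^{1-o(1)}$ disjoint such intervals in the middle third of $[s,Ks]$. By Lemma 5, one of them is empty with high probability. It lies between $X_1$ and $X_K$ with high probability, so $G\ge b\ell$.

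For $b>1$, allowing up to $r$ points in $H$ multiplies the upper bound on the probability by at most $(b\ell/s+1)^re^{rb^2\ell^2/8}=K^{o(1)}$. Take a union bound over the at most $K$ intervals that start at a mean. With high probability, every subinterval of $[s,Ks]$ of length $b\ell+s$ then contains more than $r$ points. Therefore $\max_m(Y_{m+r}-Y_m)\le(b+o_{\mathbb P}(1))\ell$.

Letting $b\to1$ from both sides proves the first claim. ∎
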